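# Optimality of Layered Broadcast Coding with Successive Refinement: Guaranteed Fidelity, and Non-Sub-Gaussian Sources at Small Bandwidth Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless source is sent over a slowly fading Gaussian channel whose gain is known only to the receiver. Layered broadcast coding with successive refinement is the standard digital scheme for this problem, and it is known to be suboptimal for a Gaussian source under mean squared distortion. We prove that it is optimal among all joint source-channel codes in two settings.

The first is guaranteed fidelity, where the receiver reports sets that contain all but a vanishing fraction of the source symbols. Peak-error, erasure and list criteria are examples. Here the layered scheme is exactly optimal at every bandwidth ratio and SNR, and for every fading distribution. The same holds on degraded finite-alphabet broadcast channels with positive transition probabilities.

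The second is mean squared distortion for a real source of finite variance, as the bandwidth ratio tends to zero. The layered scheme attains the largest reduction in expected distortion to first order, for all fading distributions with a finite logarithmic moment, if and only if the source is not sub-Gaussian. For Laplacian and similar sources this reduction is asymptotically proportional to the expected capacity, also on multiple-antenna channels with finitely many states.

## I. Introduction

When a source block must be delivered within one realization of a fading channel, and the transmitter does not know that realization, no single rate describes what the channel can carry. The usual remedy is to treat each fading state as a receiver of a broadcast channel [2]. The source is described in successively refining layers, the layers are superimposed, and the receiver decodes as many as its state allows. Ng, Gündüz, Goldsmith and Erkip [1], and Tian, Steiner, Shamai and Diggavi [3], found the power allocation that minimizes the expected distortion of this scheme for a Gaussian source. It is also observed in [1] that, as the bandwidth ratio $b$ tends to zero, this optimization becomes the maximization of expected capacity [4], [5]. These results identify the best layered code. In this paper we ask when the best layered code is the best of all codes.

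For a Gaussian source under mean squared distortion, layering attains the optimal high-SNR distortion exponent in single-block Rayleigh fading with one antenna at either end [6]. It does not in general attain the optimal distortion. Uncoded transmission is optimal in all states at matched bandwidth [7], and hybrid digital-analog codes improve on layering at other bandwidths [8], [9]. The regime of near-zero bandwidth is studied in [10]. Liang, Goldsmith and Effros [11] show that separation is optimal for distortion versus outage, but not for expected distortion.

General results in favor of separation for lossy broadcast are approximate: [12], [13] and [14] bound its loss in distortion or in rate. Exact results are known for modified problems. Khezeli and Chen [15] give one receiver a component of the source as side information. Closest to our work, Steinberg [16] proves separation on degraded broadcast channels under the added requirement that the transmitter be able to reproduce each reconstruction.

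We impose no such requirement. We show instead that two kinds of distortion criteria allow any code to be converted into one that nearly meets it.

1. *Guaranteed fidelity* (Theorems 1 and 2). Suppose the receiver must enclose each symbol in a set, with a vanishing fraction of misses, and pays a bounded, monotone, lower semicontinuous cost for the set. This includes the peak-error criterion of epsilon-entropy [17]. For memoryless sources, layering is exactly optimal at every bandwidth ratio and SNR, and the distortion region has a single-letter form. In particular, analog transmission with digital correction of the outliers gains nothing over layering.

2. *Mean squared distortion as $b\to0$* (Theorems 3 and 4). Consider a real memoryless source of finite variance. Layering is first-order optimal for every fading distribution with a finite logarithmic moment exactly when the source is not sub-Gaussian. For sources such as the Laplacian, the link with expected capacity found in [1] within the layered class therefore holds over all codes.

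The converses use the hypercontractive inequality of Nelson [18] and its reverse form, due to Borell [19] and extended in [20]. Reverse hypercontractivity was brought to coding converses by Liu, van Handel and Verdú [21], who apply it to decoding sets of whole blocks. We apply it to each decision about each source symbol. We then round at a random threshold, a device also used for reproducible algorithms [22].

Section II gives the model, and Section III describes the layered scheme. Section IV shows how to digitize the decisions of one receiver. Guaranteed fidelity is treated for discrete fading states in Section V and for general fading distributions in Section VI. Section VII considers mean squared distortion, Section VIII considers Rayleigh fading and multiple antennas, and Section IX concludes.

## II. System Model

The source symbols $S_1,\dots,S_K$ are independent with common law $P_S$. The encoder maps them to a block $X$ of $N\le bK$ complex channel inputs with $\mathrm E\|X\|^2\le NP$. Each channel use is described by
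$$y=\sqrt\gamma\,x+n,\qquad n\sim\mathcal{CN}(0,1).$$
The power gain $\gamma>0$ is random, constant over the block, and known only to the receiver. We write $Y$ for the output block. When there are $M$ states $\gamma_1<\dots<\gamma_M$, we write $Y_m$ for the output in state $m$. Codes may have any block length and may use private randomness. Logarithms are natural, and $h_2$ is the binary entropy function.

Under *guaranteed fidelity*, the source alphabet $\mathcal S$ is a compact metric space. Every real source is covered by taking $\mathcal S=[-\infty,\infty]$. The receiver outputs closed sets $A_1,\dots,A_K\subset\mathcal S$. The closed subsets of $\mathcal S$ form a compact space under the Hausdorff metric, with the empty set as an isolated point. A *cost* is a lower semicontinuous function $c$ from this space to $[0,1]$ such that $c(A)\le c(B)$ whenever $A\subset B$. The distortion and miss rate in state $\gamma$ are
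$$D(\gamma)=\frac1K\sum_i\mathrm E[c(A_i)\mid\gamma],\qquad \delta(\gamma)=\frac1K\sum_i\Pr\{S_i\notin A_i\mid\gamma\}.$$
We require the miss rate to tend to zero along a sequence of codes. The model includes the following criteria.

- *Peak error.* Let $\rho(A)$ be the half-length of the smallest interval containing $A$, taken as zero if $A$ has at most one point. The cost may be $1\{\rho(A)>\Delta\}$, or any continuous nondecreasing function of $\rho(A)$ with values in $[0,1]$.
- *Erasures and lists.* On a finite alphabet, the cost may be any nondecreasing function of $|A|$ with values in $[0,1]$.
- *Zero distortion.* For any nonnegative distortion measure $d$ on finite alphabets, let $c(A)=0$ if some $\hat s$ has $d(s,\hat s)=0$ for all $s\in A$, and $c(A)=1$ otherwise. Then $D=0$ is the usual requirement that the average distortion tend to zero.

Mean squared distortion is taken up in Section VII.

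## III. The Layered Scheme and Its Rates

Let $R_m$ be the total rate of the layers decoded in state $m$. In these variables the capacity region of the Gaussian broadcast channel [23], [1] is the compact convex set $\mathcal C$ given by
$$0\le R_1\le\dots\le R_M,\qquad \sum_{m=1}^M\Big(\frac1{\gamma_m}-\frac1{\gamma_{m+1}}\Big)(e^{R_m}-1)\le P, \tag{1}$$
where $\gamma_{M+1}=\infty$. For a general fading distribution, $\mathcal C$ denotes the set of nonnegative nondecreasing profiles with
$$\int_0^\infty (e^{R(\gamma)}-1)\gamma^{-2}\,d\gamma\le P .$$
Every such profile satisfies $R(\gamma)\le\log(1+\gamma P)$ and is a limit from below of step profiles. The expected capacity is $C_{\mathrm e}=\sup_{R\in\mathcal C}\mathrm E[R(\gamma)]$.

Convexity of $e^R-1$ gives a *scaling property*: if $R$ satisfies (1) for the gains $(1+\epsilon)\gamma_m$, then $R/(1+\epsilon)$ satisfies it for the gains $\gamma_m$.

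On the source side we use the direct part of the successive refinement theorem. Fix a joint law of $(S,A_1,\dots,A_M)$ on Polish spaces and finitely many bounded per-symbol distortion measures. Then layered source codes with cumulative rates approaching $I(S;A_1,\dots,A_m)$ attain, in the limit, the expected distortions under that law. For finite alphabets this is in [24]. For general alphabets, apply the conditional strong functional representation lemma [25] to blocks of $k$ symbols, one layer at a time. This reproduces the joint law with an excess entropy of $O(\log k)$ per layer. The shared randomness is then replaced by time sharing, and the layers are compressed losslessly.

A *layered scheme* concatenates such a source code with a superposition code. The following standard fact connects arbitrary codes to $\mathcal C$.

**Lemma 1.** *Let $U_1,\dots,U_M$ be discrete variables of finite entropy that are independent of the channel noise given $X$. There is $R\in\mathcal C$ such that, for every $m$,*
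$$H(U_1,\dots,U_m)\le NR_m+\sum_{l\le m}H(U_l\mid Y_l).$$

*Proof.* Treat blocks of $N$ channel uses as single letters. Superposition coding [23] achieves the layer rates $\frac1N I(U_m;Y_m\mid U_1,\dots,U_{m-1})$, so their cumulative sums lie in $\mathcal C$. The $m$th mutual information is at least $H(U_m\mid U_1,\dots,U_{m-1})-H(U_m\mid Y_m)$. Summing proves the claim. ∎

The lemma holds for any degraded memoryless broadcast channel, with $\mathcal C$ its region of cumulative rates.

## IV. Single-State Digitization

Fix one channel state. A *receiver event* is an event determined by $Y$ and the receiver's private randomness. The transmitter cannot tell whether such an event occurs, but it knows its conditional probability given $X$. We show that the receiver nearly knows whether this probability exceeds a suitable threshold.

Call a channel *regular* if it is Gaussian, or if it is memoryless with finite alphabets and strictly positive transition probabilities.

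**Lemma 2.** *For a regular channel and $\epsilon>0$, there are an enhanced channel $X\to Y'\to Y$ and a constant $\Lambda\ge1$, independent of $N$ and of the input, with the following properties. First, $I(X;Y'\mid Y)\le\epsilon N$. Second, for every receiver event $E$, the variables $\pi=\Pr(E\mid X)$ and $f=\Pr(E\mid Y')$ satisfy*
$$\mathrm E[\log(1/f)\mid X]\le\Lambda\log(1/\pi). \tag{2}$$

*Proof.* In the Gaussian case, let $Y'$ have noise variance $e^{-\epsilon}$, and obtain $Y$ by adding independent noise of variance $1-e^{-\epsilon}$. Then
$$I(X;Y'\mid Y)\le h(Y-Y')-h(Y'\mid X,Y)=\epsilon N .$$
Borell's inequality [19] states that if $Z,Z'$ are standard Gaussian vectors of any dimension with coordinatewise correlation $\varrho\in(0,1)$, then for $\varphi\ge0$,
$$\mathrm E\log \mathrm E[\varphi(Z)\mid Z']\ge\frac1p\log\mathrm E[\varphi(Z)^p],\qquad p=1-\varrho^2. \tag{3}$$
Given $X$, apply this to the normalized noises in $Y$ and $Y'$, for which $\varrho^2=e^{-\epsilon}$, with $\varphi=\Pr(E\mid Y)$. Since $\varphi^p\ge\varphi$, we obtain (2) with $\Lambda=1/p$. The finite-alphabet case is proved in the Appendix. ∎

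The first property implies that, for any discrete $U$ independent of the noise given $X$,
$$H(U\mid Y)\le H(U\mid Y')+\epsilon N. \tag{4}$$

**Lemma 3.** *For a regular channel and $\epsilon\in(0,1)$ there is $u_0>0$ with the following property. For any $N$, any input, and any receiver events $E_1,\dots,E_n$, there is $u\in[u_0,\epsilon]$ such that the bits $B_k=1\{\Pr(E_k\mid X)\ge u\}$ satisfy*
$$H(B_1,\dots,B_n\mid Y)\le\epsilon(N+n).$$

*Proof.* Take $Y'$ and $\Lambda$ from Lemma 2, and let $g(v)=\log\log(e/v)$ on $(0,1]$. Consider one event, and condition on an input with $\pi>0$. Since $\log z\le z$, and $\log$ is 1-Lipschitz on $[1,\infty)$,
$$(g(f)-g(\pi))^+\le\frac{\log(e/f)}{\log(e/\pi)},\qquad (g(\pi)-g(f))^+\le\Big(\log\frac f\pi\Big)^+\le\frac f\pi .$$
By (2) and $\mathrm E[f\mid X]=\pi$, it follows that
$$\mathrm E\big[\,|g(f)-g(\pi)|\;\big|\;X\big]\le\Lambda+1 .$$

Draw $\theta$ uniformly from $[\lambda,2\lambda]$ and put $u=\exp(1-e^\theta)$. The bits $1\{\pi\ge u\}$ and $1\{f\ge u\}$ differ only if $\theta$ lies between $g(\pi)$ and $g(f)$. This has probability at most $(\Lambda+1)/\lambda$. If $\pi=0$, then $f=0$ almost surely and the bits agree.

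Hence some fixed $\theta$ makes the disagreement probability, averaged over the $n$ events, at most $(\Lambda+1)/\lambda$. For large $\lambda$, Fano's inequality and concavity give
$$H(B_1,\dots,B_n\mid Y')\le n\,h_2\big((\Lambda+1)/\lambda\big)\le\epsilon n,$$
and also $u\le\epsilon$. Now apply (4) and set $u_0=\exp(1-e^{2\lambda})$. ∎

The threshold $u_0$ is very small, but it does not depend on the code or the block length.

## V. Guaranteed Fidelity with Discrete Fading States

Let state $m$ have its own cost $c_m$. A vector $(D_1,\dots,D_M)$ is *achievable* if some sequence of codes has, in every state $m$, miss rate tending to zero and limiting distortion at most $D_m$.

**Theorem 1.** *Consider the Gaussian channel with $M$ states, or a degraded finite-alphabet memoryless broadcast channel with strictly positive transition probabilities. Under guaranteed fidelity, $(D_1,\dots,D_M)$ is achievable if and only if there are $R\in\mathcal C$ and random closed sets $A_1,\dots,A_M$, jointly distributed with $S\sim P_S$, such that for every $m$,*
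$$S\in A_m\ \text{a.s.},\qquad \mathrm E[c_m(A_m)]\le D_m,\qquad I(S;A_1,\dots,A_m)\le bR_m. \tag{5}$$
*Every achievable vector is achieved by layered schemes.*

### A. Achievability

Use the source code of Section III for the distortion measures $c_m(A_m)$ and $1\{S\notin A_m\}$. The cumulative rate conditions in (5) suffice, because spare rate in a lower layer can carry bits of a higher layer. To obtain slack in the rates, leave a fraction $\epsilon$ of the symbols undescribed and let $\epsilon\to0$.

### B. Converse

Fix $\epsilon>0$, and partition $\mathcal S$ into $n$ Borel cells of diameter at most $\epsilon$. Consider a code whose outputs in state $m$ are $A_{m,i}$, with miss rate $\delta_m$. For each cell $a$, let $E_{mia}$ be the event that $A_{m,i}$ does not meet $a$, and let $\pi_{mia}=\Pr(E_{mia}\mid X)$.

Apply Lemma 3 in each state to these $Kn$ events, with $\epsilon/n$ in place of $\epsilon$. We obtain thresholds $u_m\in[u_0,\epsilon/n]$, where $u_0$ does not depend on the code. The arrays $U_m=(1\{\pi_{mia}\ge u_m\})_{i,a}$ satisfy
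$$H(U_m\mid Y_m)\le\epsilon(N+K).$$
Let $\hat A_{m,i}$ be the closure of the union of the cells with $\pi_{mia}<u_m$. This set is a function of $U_m$, and it has three properties.

*It rarely misses.* Let $a_i$ be the cell containing $S_i$. The source and the channel output are independent given $X$, so
$$\mathrm E[\pi_{mia_i}]=\Pr(E_{mia_i})\le\Pr\{S_i\notin A_{m,i}\}.$$
If $S_i\notin\hat A_{m,i}$, then $\pi_{mia_i}\ge u_0$. By Markov's inequality, the new sets have miss rate at most $\delta_m/u_0$.

*It is hardly larger than the original set.* For each cell,
$$\Pr\{E_{mia},\ \pi_{mia}<u_m\}\le u_m\le\epsilon/n.$$
So with probability at least $1-\epsilon$, every retained cell meets $A_{m,i}$. In that case $\hat A_{m,i}$ lies in the closed $\epsilon$-neighborhood of $A_{m,i}$.

*Its rates nearly lie in $\mathcal C$.* Let $T$ be an independent uniform index in $\{1,\dots,K\}$. By independence of the source symbols and Lemma 1, there is $R\in\mathcal C$ with
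$$I(S_T;\hat A_{1,T},\dots,\hat A_{m,T})\le\frac1K H(U_1,\dots,U_m)\le bR_m+M\epsilon(b+1). \tag{6}$$

Now let $(D_1,\dots,D_M)$ be achievable. For each $\epsilon$, choose a code with $\delta_m\le\epsilon u_0$ and distortions at most $D_m+\epsilon$. By compactness, we may let $\epsilon\to0$ along a sequence for which $R$ converges and the law of $(S_T,(A_{m,T})_m,(\hat A_{m,T})_m)$ converges weakly. Denote the limit by $(S,(A_m)_m,(\hat A_m)_m)$.

Membership of a point in a closed set is a closed condition. So is containment of one set in the closed $\eta$-neighborhood of another, for each $\eta>0$. The first two properties therefore give $S\in\hat A_m\subset A_m$ almost surely. Monotonicity and lower semicontinuity of $c_m$ give
$$\mathrm E[c_m(\hat A_m)]\le\mathrm E[c_m(A_m)]\le D_m.$$
Mutual information is lower semicontinuous under weak convergence, so (6) passes to the limit. Thus the sets $\hat A_m$ satisfy (5). ∎

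### C. Examples

*Peak error.* Let $S$ be uniform on $[0,1]$, and require peak error $1/(2n_m)$ in state $m$, where each integer $n_m$ divides the next. Then $I(S;A_m)\ge\log n_m$, and nested uniform partitions attain all these bounds together. On the Gaussian channel, the requirements can therefore be met by some code if and only if
$$\sum_m\Big(\frac1{\gamma_m}-\frac1{\gamma_{m+1}}\Big)\big(n_m^{1/b}-1\big)\le P .$$

*High moments of the error.* Suppose that for every $p$, a real source can be sent with $p$th-moment error at most $\Delta_m^p$ in state $m$. Intervals of half-length $(1+\epsilon)\Delta_m$ then miss at rate at most $(1+\epsilon)^{-p}$. Apply Theorem 1 with $c_m(A)=\min\{1,(\rho(A)-\Delta_m)^+\}$ and $D_m=0$. It shows that layered schemes attain the peak errors $\Delta_m$.

*Positivity cannot be dropped.* On a binary erasure broadcast channel with $b=1$, uncoded transmission of fair bits attains the erasure probability of each receiver simultaneously. If two of these probabilities are distinct and lie in $(0,1)$, this point is outside the layered region.

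## VI. General Fading Distribution

Now let $\gamma$ have any distribution on $(0,\infty)$. Fix one cost $c$ and a continuous nondecreasing function $J$ on $[0,1]$. Let $J^*$ be the least limiting value of $\mathrm E[J(D(\gamma))]$ over sequences of codes with $\mathrm E[\delta(\gamma)]\to0$. A linear $J$ gives the expected distortion, and a convex $J$ expresses aversion to risk.

**Theorem 2.** *Under guaranteed fidelity, for every $b$, $P$ and fading distribution, $J^*$ equals the infimum of $\mathrm E[J(D(\gamma))]$ over layered schemes with finitely many layers and vanishing miss rate.*

*Proof.* Fix $\epsilon>0$. Choose finitely many disjoint cells $\Gamma_m=[\gamma_m,(1+\epsilon)\gamma_m)$ of positive probability whose union has probability at least $1-\epsilon$.

Take a sequence of codes with $\bar\delta=\mathrm E[\delta(\gamma)]\to0$. The states with $\delta(\gamma)>\bar\delta^{1/2}$ have probability at most $\bar\delta^{1/2}$. So for all codes late in the sequence, each cell contains a state $\gamma_m'$ with
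$$\delta(\gamma_m')\le\bar\delta^{1/2},\qquad J(D(\gamma_m'))\le\mathrm E[J(D(\gamma))\mid\gamma\in\Gamma_m]+\epsilon .$$
Pass to a subsequence on which $D(\gamma'_m)\to D_m$ for every $m$.

A receiver with gain $(1+\epsilon)\gamma_m$ can imitate the state $\gamma_m'$ by adding noise. Theorem 1 therefore gives (5) for the gains $(1+\epsilon)\gamma_m$. With probability $\epsilon/(1+\epsilon)$, independently of everything else, replace all the sets by $\mathcal S$. This divides the bounds on mutual information by $1+\epsilon$ and raises each distortion by at most $\epsilon$.

By the scaling property, a layered scheme then attains $D_m+\epsilon$ at the gain $\gamma_m$, and hence throughout $\Gamma_m$. Outside the cells, let the receiver output $\mathcal S$. Since $J$ is bounded and uniformly continuous, the excess cost vanishes as $\epsilon\to0$. ∎

## VII. Mean Squared Distortion at Small Bandwidth Ratio

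Let $S$ be real, with mean zero and variance $\sigma^2\in(0,\infty)$. It is *sub-Gaussian* if $\mathrm E[e^{tS}]\le e^{vt^2/2}$ for some $v$ and all $t$. Equivalently, its tails are bounded by Gaussian tails.

The *gain* of a code is $\sigma^2$ minus its mean squared error. Let $G^*(b)$ be the supremum of the expected gain over all codes, and $G_{\rm lay}(b)$ the supremum over layered schemes. Let $\psi(r)$ be $\sigma^2$ minus the distortion-rate function at rate $r$. Since $\psi$ is concave and nondecreasing with $\psi(0)=0$,
$$\psi(tr)\le\max(1,t)\,\psi(r). \tag{7}$$
Define
$$V(b)=\sup_{R\in\mathcal C}\mathrm E[\psi(bR(\gamma))].$$
Then $G_{\rm lay}\le V$ and $G_{\rm lay}\le G^*$. We write $\sim$ when the ratio of the two sides tends to one.

**Theorem 3.**

*(a) If $S$ is not sub-Gaussian, then for every $P>0$ and every fading distribution with $\mathrm E\log(1+\gamma)<\infty$,*
$$G^*(b)\sim G_{\rm lay}(b)\sim V(b)\qquad(b\to0).$$

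*(b) If $S$ is sub-Gaussian, then for every $P>0$ and $B<\infty$ there is a bounded fading distribution for which $G^*(b)\ge B\,G_{\rm lay}(b)$ at all $b\le1$.*

The idea of (a) is that nearly all the gain comes from locating rare large symbols. Each such symbol carries many nats, whereas digitizing the decision about it costs a bounded number. We assume that $S$ is not sub-Gaussian until Subsection E.

### A. Describing the Large Symbols

Threshold descriptions are familiar in low-rate coding of sparse sources [26]. We use the following version. Fix $\eta\in(0,1)$ and $\tau\in(0,\frac12)$, and take $x_0$ so large that
$$w_0\triangleq\log(x_0^2/\sigma^2)\ge(2/\eta)\log(e/\tau^2). \tag{8}$$
Split $\{|s|\ge x_0\}$ into the bins $\pm[x_0(1+\eta)^k,x_0(1+\eta)^{k+1})$, $k\ge0$, and enumerate those of positive probability as $I_j$, $j\ge1$. Let $x_j$ be the least modulus in $I_j$, let $\nu_j=P_S(I_j)$, and let $w_j=\log(1/\nu_j)$. Chebyshev's inequality gives $w_j\ge w_0$, and in particular $8\nu_j<\tau$. Define
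$$\kappa(r)=\sup\Big\{\sum_jz_jx_j^2:\ 0\le z_j\le\nu_j,\ \sum_jz_jw_j\le r\Big\}.$$
This function is concave and satisfies (7). If $x_j^2/w_j$ were bounded, the tails of $S$ would be sub-Gaussian. Hence
$$\lim_{r\to0}\kappa(r)/r=\sup_jx_j^2/w_j=\infty. \tag{9}$$

Given a finitely supported $z$, describe the indicator $1\{S_i\in I_j\}$ losslessly for the first $Kz_j/\nu_j$ indices, for each $j$. The rate is
$$\sum_j(z_j/\nu_j)h_2(\nu_j)\le(1+1/w_0)\sum_jz_jw_j.$$
When the decoder learns that $S_i\in I_j$, it outputs the endpoint of $I_j$ nearest zero. Otherwise it outputs zero. The gain is at least $\sum_jz_jx_j^2$.

On any finite set of bins, the best $z$ fills the bins in decreasing order of $x_j^2/w_j$. The descriptions for increasing rates are therefore nested. So for every $R\in\mathcal C$, layered schemes approach the gains
$$\kappa(bR_m)/(1+1/w_0) \tag{10}$$
in all states together. The same construction shows that $\kappa\le(1+1/w_0)\psi$.

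### B. The Gain Comes from Detected Bins

**Lemma 4.** *Let $O$ be any observation with $I(S;O)\le r$. Put $q_j=\Pr\{S\in I_j\mid O\}$ and $z_j(t)=\Pr\{S\in I_j,\ q_j\ge t\}$. For $t\ge\tau^2$,*
$$\sum_jz_j(t)w_j\le(1+\eta)r. \tag{11}$$
*Moreover, for a constant $k_\eta$ depending only on $\eta$,*
$$\big\|\mathrm E[S\mid O]\big\|_2\le(1+\eta)\Big(\sum_jz_j(\tau)x_j^2\Big)^{1/2}+\big(k_\eta\sqrt\tau\,\kappa(r)\big)^{1/2}+\big(2(x_0^2+33\sigma^2)r\big)^{1/2}. \tag{12}$$

*Proof.* Let $\ell$ be the density of the posterior law of $S$ with respect to $P_S$, and let
$$d=\int(\ell\log\ell-\ell+1)\,dP_S .$$
Then $\mathrm E[d]\le r$, and the integrand is at least $(\sqrt\ell-1)^2$. By Jensen's inequality, the part $d_j$ of the integral over $I_j$ satisfies
$$d_j\ge q_j\log(q_j/\nu_j)-q_j .$$
If $q_j\ge\tau^2$, then (8) gives $d_j\ge(1-\eta/2)q_jw_j\ge q_jw_j/(1+\eta)$. Taking expectations proves (11).

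Call a bin *detected* if $q_j\ge\tau$, and *raised* if $8\nu_j<q_j<\tau$. In either case $d_j\ge q_j\ge\nu_j$. Let $\tilde\ell$ equal zero on these bins and $\ell$ elsewhere. Since $\mathrm E[S]=0$,
$$\mathrm E[S\mid O]=\sum_{\rm detected}\int_{I_j}s\ell\,dP_S+\sum_{\rm raised}\int_{I_j}s\ell\,dP_S+\int s(\tilde\ell-1)\,dP_S .$$
We bound the three terms in $L^2$.

*First term.* By Cauchy–Schwarz, its square is at most $(1+\eta)^2\sum_{\rm detected}q_jx_j^2$. The mean of this is $(1+\eta)^2\sum_jz_j(\tau)x_j^2$.

*Second term.* Its modulus is at most $2\sum_{\rm raised}x_jq_j$. Put $v_j=x_j^2q_j^{3/2}$. For raised bins with $x_l\le x_j$,
$$x_jx_lq_jq_l=(x_l/x_j)^{1/3}q_l^{1/2}v_j^{2/3}v_l^{1/3}\le\sqrt\tau\,(x_l/x_j)^{1/3}(v_j+v_l).$$
Summing the geometric series bounds the square of the term by $\frac13k_\eta\sqrt\tau\sum_{\rm raised}v_j$, for a suitable $k_\eta$. On a raised bin,
$$q_j^{3/2}w_j=q_j^{3/2}\log(q_j/\nu_j)+q_j^{3/2}\log(1/q_j)\le(d_j+q_j)+q_j\le3d_j .$$
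The numbers $\mathrm E[q_j^{3/2}1\{j\text{ raised}\}]$ are at most $\nu_j$, so they are feasible in the definition of $\kappa(3r)$. Hence $\mathrm E\sum_{\rm raised}v_j\le3\kappa(r)$.

*Third term.* By Cauchy–Schwarz, its square is at most
$$2\int s^2(\tilde\ell+1)\,dP_S\cdot\int\big(\tilde\ell^{1/2}-1\big)^2dP_S .$$
The remaining bins have $q_j\le8\nu_j$, so $\int s^2\tilde\ell\,dP_S\le x_0^2+32\sigma^2$. The last integral is at most $d$, because each removed bin contributes $\nu_j\le d_j$. Taking the mean completes (12). ∎

By (11), the sum in (12) is at most $(1+\eta)\kappa(r)$. By (9), the last term is negligible compared with $\kappa(r)^{1/2}$ as $r\to0$. Thus, given $\epsilon>0$, we may choose $\eta$ small, then $\tau$ small, then $x_0$ large, so that
$$(1-\epsilon)\psi(r)\le\kappa(r)\le(1+\epsilon)\psi(r)\quad\text{for all small } r. \tag{13}$$

### C. Digitizing the Detections

Fix a code and a state $\gamma$, and let $\bar C=\log(1+4\gamma P)$. Define
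$$E_{ij}=\{\Pr(S_i\in I_j\mid Y)\ge\tau\},\qquad\pi_{ij}=\Pr(E_{ij}\mid X),$$
and the random set
$$Z=\{(i,j):S_i\in I_j,\ \pi_{ij}\ge\tau^3\},$$
which is known to the transmitter. Put
$$z_j=\frac1K\sum_i\Pr\{S_i\in I_j,\ E_{ij}\},\qquad\hat z_j=\frac1K\sum_i\Pr\{(i,j)\in Z\}.$$
With $T$ a uniform index, Lemma 4 applies to $S_T$ and $O=(Y,T)$ with $r=N\bar C/K$, and then $z_j=z_j(\tau)$.

The source symbols are independent, so $Z$ takes any given value $\mathsf z$ with probability at most $\prod_{(i,j)\in\mathsf z}\nu_j$. Therefore
$$H(Z)\ge K\sum_j\hat z_jw_j\ge w_0\,\mathrm E|Z|. \tag{14}$$

**Lemma 5.** *For every code,*
$$\sum_jz_jx_j^2\le\sum_j\hat z_jx_j^2+6\tau\kappa(b\bar C), \tag{15}$$
$$H(Z\mid Y)+\mathrm E|Z|\le\zeta N. \tag{16}$$
*Here $\zeta$ does not depend on the code or on $b$, and $\zeta\to0$ as $x_0\to\infty$ with $\gamma$, $P$, $\eta$ and $\tau$ fixed.*

*Proof.* Let $Y^+$ be the output at gain $4\gamma$, coupled so that $X\to Y^+\to Y$. Fix $(i,j)$ and drop these indices. Let
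$$E^+=\{\Pr(S\in I\mid Y^+)\ge\tau^2\},\qquad \pi^+=\Pr(E^+\mid X).$$
Conditioning on $(Y,Y^+)$, and then on $Y$, gives
$$\Pr\{S\in I,\ E\setminus E^+\}\le\tau^2\Pr(E)\le\tau\Pr\{S\in I,\ E\}.$$

Nelson's inequality [18] states that $\mathrm E[fg]\le\|f\|_{3/2}\|g\|_{3/2}$ when $f$ and $g$ are functions of two standard Gaussian vectors with coordinatewise correlation $\frac12$. This is the correlation between the noises in $Y$ and $Y^+$. Hence
$$\Pr(E\cap E^+\mid X)\le(\pi\pi^+)^{2/3}\le\pi^{1/3}(\pi+\pi^+).$$
When $\pi<\tau^3$, the right side is at most $\tau(\pi+\pi^+)$. Splitting the event $\{S\in I\}\cap E$ into these cases and averaging over $i$ gives
$$z_j\le\hat z_j+2\tau z_j+\tau z_j^+,$$
where $z_j^+$ is defined from $E^+$ as $z_j$ is from $E$. By (11), both $\sum_jz_jx_j^2$ and $\sum_jz_j^+x_j^2$ are at most $2\kappa(b\bar C)$. This proves (15).

For (16), fix $\epsilon>0$ and take $Y'$ and $\Lambda$ from Lemma 2. Let $f_{ij}=\Pr(E_{ij}\mid Y')$. Bound the entropy of $Z$ given $Y'$ by its cross entropy with independent Poisson counts of means $f_{ij}$:
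$$H(Z\mid Y')\le\sum_{i,j}\mathrm E[f_{ij}]+\mathrm E\sum_{(i,j)\in Z}\log\frac1{f_{ij}} .$$
The first sum equals $\sum_{i,j}\Pr(E_{ij})\le(K/\tau)\sum_jz_j$, which we bound by (11). The set $Z$ is determined by the source and the input, so (2) applies to each term of the second sum. We obtain
$$H(Z\mid Y')\le\frac{2N\bar C}{\tau w_0}+3\Lambda\log(1/\tau)\,\mathrm E|Z|. \tag{17}$$
By (14) and (4),
$$w_0\,\mathrm E|Z|\le H(Z)\le N\bar C+\epsilon N+H(Z\mid Y').$$
Since $|Z|\le K$, these quantities are finite. The last two inequalities show that $\mathrm E|Z|$ and $H(Z\mid Y')$ are $O(N/w_0)$ as $w_0\to\infty$, uniformly over codes. Now (16) follows from (4), because $\epsilon$ was arbitrary. ∎

### D. Proof of Theorem 3(a)

First let there be $M$ states. Let $G_m$ be the gain of a code in state $m$, with corresponding $Z_m$ and $\hat z_{mj}$. By (14), (16) and Lemma 1, there is $R'\in\mathcal C$ such that
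$$\sum_j\hat z_{mj}w_j\le b(R_m'+M\zeta).$$
The constant vector $C_1=\log(1+\gamma_1P)$ lies in $\mathcal C$. By convexity, so does $R=(R'+M\zeta)/(1+M\zeta/C_1)$. Since $\hat z_{mj}\le\nu_j$,
$$\sum_j\hat z_{mj}x_j^2\le(1+M\zeta/C_1)\,\kappa(bR_m).$$

Insert this into (15) and then into (12). By (7), every value of $\kappa$ that appears is at most a fixed multiple of $\kappa(b)$. Given $\epsilon>0$, choose $\eta$, $\tau$ and $x_0$ in that order, and use (9) and (13). For all small $b$, we conclude that:

- every code satisfies $G_m\le\psi(bR_m)+\epsilon\psi(b)$ in all states, for some $R\in\mathcal C$;
- by (10), layered schemes attain $G_m\ge(1-\epsilon)\psi(bR_m)$ in all states, for every $R\in\mathcal C$.

For a general fading distribution, take finitely many disjoint cells $\Gamma_m=[\gamma_m,(1+\epsilon)\gamma_m)$ such that the remaining states contribute at most $\epsilon$ to $\mathrm E\max\{1,\log(1+\gamma P)\}$. By the point-to-point converse and (7), those states contribute at most $\epsilon\psi(b)$ to $G^*(b)$ and to $V(b)$. Let
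$$V_0(b)=\max_R\sum_m\Pr(\Gamma_m)\psi(bR_m),$$
where $R$ satisfies (1) for the gains $\gamma_m$. Round the gains in each cell up to $(1+\epsilon)\gamma_m$ and use the scaling property. For small $b$,
$$\max\{G^*(b),V(b)\}\le(1+\epsilon)V_0(b)+2\epsilon\psi(b),\qquad G_{\rm lay}(b)\ge(1-\epsilon)V_0(b).$$
A single layer shows that $G_{\rm lay}(b)/\psi(b)$ is bounded below by a positive constant. Letting $\epsilon\to0$ proves (a). ∎

### E. Proof of Theorem 3(b)

For a sub-Gaussian source, the variational formula for relative entropy bounds the squared posterior mean by $2v$ times the divergence of the posterior from $P_S$. Thus $\psi(r)\le2vr$.

Choose $t_0<1/P$. Let $\gamma\le1/P$ have $\Pr\{\gamma\ge t\}=\min(1,t_0/t)$ for $t\le1/P$. For every $R\in\mathcal C$,
$$\mathrm E[R(\gamma)]\le t_0\int\frac{dR(t)}t=t_0\int\frac{R(t)}{t^2}\,dt\le t_0P .$$
Hence $G_{\rm lay}(b)\le2vbt_0P$. Sending a fraction $b$ of the symbols uncoded, with linear estimation, gives
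$$G^*(b)\ge b\sigma^2\,\mathrm E\Big[\frac{2\gamma P}{1+2\gamma P}\Big]\ge\frac{b\sigma^2P}2\,\mathrm E[\gamma]\ge\frac{b\sigma^2t_0P}{2}\log\frac1{t_0P}.$$
The ratio of the two bounds tends to infinity as $t_0\to0$. ∎

### F. Relation to Expected Capacity

Suppose that $S$ is not sub-Gaussian and that
$$\psi(tr)/\psi(r)\to t\quad(r\to0)\qquad\text{for every } t>0. \tag{18}$$
By monotonicity the convergence is uniform for bounded $t$, and (7) provides domination. Theorem 3(a) then gives
$$G^*(b)\sim\psi(b)\,C_{\mathrm e}. \tag{19}$$

For example, let $-\log\Pr\{|S|>x\}\sim(x/a)^\beta$ with $0<\beta<2$, and put $x^*=a(\log\frac1r)^{1/\beta}$. Bins beyond $(1+\epsilon)x^*$ contribute $o(r)$ to $\kappa(r)$. The others have $x_j^2/w_j\le(1+o(1))a^\beta((1+\epsilon)x^*)^{2-\beta}$. A bin near $(1-\epsilon)x^*$ can absorb the whole rate $r$ at nearly this ratio. Letting $\epsilon$ and $\eta$ tend to zero and using (13), we find
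$$\psi(r)\sim a^2r\big(\log\tfrac1r\big)^{2/\beta-1},$$
so (18) holds. The Laplacian source is the case $\beta=1$, $a^2=\sigma^2/2$.

## VIII. Rayleigh Fading and Multiple Antennas

### A. Diversity at One End

Receive diversity reduces to the scalar model by maximal-ratio combining. For $L$ transmit antennas, let the channel vector be $\sqrt{L\gamma}\,u$, where $u$ is uniform on the unit sphere and independent of $\gamma$. This holds in independent Rayleigh fading. Isotropic Gaussian layers attain the scalar region $\mathcal C$.

No code does better than the scalar optimum. For each fixed $u$, a code for this channel acts as a scalar code of some power $P(u)$, where $\mathrm E[P(u)]\le P$. By time sharing, $G^*$ is concave in $P$, and $J^*$ is convex in $P$ when $J$ is convex. Jensen's inequality then gives the claim. Under guaranteed fidelity, one first passes to a subsequence on which the input covariance converges and the miss rate vanishes for almost every $u$, and applies Fatou's lemma. Thus Theorem 2 with convex $J$, and Theorem 3(a), also hold with transmit diversity.

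Now take Rayleigh fading of diversity order $L$. The optimal allocations of [1] and [4] put no power above the gain $\gamma_o$ that solves $\gamma_of(\gamma_o)=1-F(\gamma_o)$, where $f$ and $F$ are the density and distribution function of $\gamma$. Their rates are therefore at most $\log(1+\gamma_oP)$.

Let the source be uniform on a finite alphabet with $|\mathcal S|\ge(1+\gamma_oP)^b$. Consider the erasure cost $1\{|A|>1\}$ and the list cost $\log^+|A|/\log|\mathcal S|$. For both, (5) reduces to $(1-D_m)\log|\mathcal S|\le bR_m$, which is attained by describing a fraction of the symbols exactly. Theorem 2 gives two consequences for codes with vanishing miss rate.

- The least expected fraction of erasures is exactly $1-bC_{\mathrm e}/\log|\mathcal S|$.
- For the list cost, $J(D)=|\mathcal S|^{D-1}$ is the geometric mean of the relative list size. Its least expectation is $\min_{R\in\mathcal C}\mathrm E[e^{-bR(\gamma)}]$. This is the quantity computed in [1], so the power distribution found there is optimal over all codes for this criterion.

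For a Laplacian source under mean squared distortion, with $L=1$ and $\mathrm E[\gamma]=1$, (19) and the formula of [4] give
$$G^*(b)\sim\frac{\sigma^2}2\,b\log\frac1b\int_{\gamma_P}^1\Big(\frac2\gamma-1\Big)e^{-\gamma}\,d\gamma,\qquad\gamma_P=\frac2{1+\sqrt{1+4P}} .$$

### B. States That Are Not Ordered

Finally, let $y=\mathbf H_mx+n$, where the channel matrix takes one of $M$ nonzero values. This includes parallel fading blocks with finitely many states. A digital code now carries an independent message for each nonempty set $\mathcal T$ of states, to be decoded in all states of $\mathcal T$. The expected capacity $C_{\mathrm e}$ is the supremum of $\sum_{\mathcal T}R_{\mathcal T}\Pr(\mathcal T)$ over achievable message rates [2], [5]. No general formula for it is known, but (19) remains true.

**Theorem 4.** *Let $S$ have finite variance, not be sub-Gaussian, and satisfy (18). On a Gaussian vector channel with finitely many states, $G^*(b)\sim\psi(b)C_{\mathrm e}$ as $b\to0$. Separate source and channel coding attains this asymptotic gain.*

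*Proof.* For achievability, take achievable rates $R_{\mathcal T}$ with sum $R_\Sigma>0$. Use the description of Section VII-A at rate $bR_\Sigma$, and let message $\mathcal T$ carry a fraction $R_{\mathcal T}/R_\Sigma$ of each index range. By (13) and (18), the gain in state $m$, divided by $\psi(b)$, can be made to approach $\sum_{\mathcal T\ni m}R_{\mathcal T}$.

For the converse, the proofs of Lemmas 2 and 5 apply to vector outputs, with $\bar C$ the largest capacity of the channels $2\mathbf H_m$. Let $W_{\mathcal T}$ be the set of pairs $(i,j)$ that belong to $Z_m$ exactly for $m\in\mathcal T$, and put
$$r_{\mathcal T}=\frac1N\,\mathrm E\sum_{(i,j)\in W_{\mathcal T}}w_j .$$
For $m\in\mathcal T$, the set $W_{\mathcal T}$ is a subset of $Z_m$, so (16) gives $H(W_{\mathcal T}\mid Y_m)\le\zeta N$. The sets $W_{\mathcal T}$ are disjoint, so the argument for (14) shows that, for every family $\mathcal F$ of sets of states,
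$$H(W_{\mathcal T}:\mathcal T\in\mathcal F)\ge N\sum_{\mathcal T\in\mathcal F}r_{\mathcal T}.$$

Apply Marton's coding scheme [27], [23, Ch. 8] to blocks of $N$ channel uses, with auxiliary variables $W_{\mathcal T}$. It achieves all rates that satisfy
$$N\sum_{\mathcal T\in\mathcal F}R_{\mathcal T}<H(W_{\mathcal T}:\mathcal T\in\mathcal F)-\sum_{\mathcal T\in\mathcal F}\max_{m\in\mathcal T}H(W_{\mathcal T}\mid Y_m)$$
for every nonempty family $\mathcal F$ of the messages in use. Using only the messages with $r_{\mathcal T}>\zeta$, we see that the rates $(r_{\mathcal T}-\zeta)^+$ lie in the capacity region. Hence
$$\sum_{\mathcal T}r_{\mathcal T}\Pr(\mathcal T)\le C_{\mathrm e}+2^M\zeta .$$

We also have $\sum_j\hat z_{mj}w_j\le b\sum_{\mathcal T\ni m}r_{\mathcal T}$. As in Section VII-D, (12), (13), (15) and (18) now give
$$G_m\le\psi(b)\Big(\sum_{\mathcal T\ni m}r_{\mathcal T}+\epsilon\Big)$$
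for small $b$. Average over the states, and let $\epsilon$ and $\zeta$ tend to zero. ∎

## IX. Conclusions

We compared layered broadcast coding with successive refinement against all joint source-channel codes for memoryless sources in slow fading. Under guaranteed fidelity, the layered scheme is exactly optimal at every bandwidth ratio and SNR. Under mean squared distortion at vanishing bandwidth ratio, it is first-order optimal for all fading distributions with a finite logarithmic moment precisely when the source is not sub-Gaussian. In both converses, the decisions that matter to the receiver are replaced by information that the transmitter knows and the receiver can almost decode.

Both results concern limits: a vanishing miss rate in the first, and $b\to0$ in the second. The convergence implied by the proofs is slow, and joint coding can still help at a fixed miss rate or a fixed bandwidth ratio. The true rates of convergence are not determined here, nor is the minimum expected mean squared distortion of a Gaussian source under bandwidth mismatch.

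## Appendix: Lemma 2 for Finite Alphabets

Let the channel be $W(y\mid x)>0$, with output alphabet $\mathcal Y$. For small $t>0$, put $a=t/|\mathcal Y|$, so that $W'=(W-a)/(1-t)$ is a channel. Let $Y'$ be its output. Obtain $Y$ by replacing each letter of $Y'$, independently with probability $t$, by a uniform letter. Fano's inequality gives
$$I(X;Y'\mid Y)\le H(Y'\mid Y)\le N\big(h_2(t)+t\log|\mathcal Y|\big),$$
which is at most $\epsilon N$ for small $t$.

It remains to prove the analogue of (3) for some $p>0$ independent of $N$. Inequalities of this kind are in [20], and we include a short proof. Choose $p\in(0,1)$ with $(1-p)a^p\ge1-a$.

First take $N=1$ and fix $x$. The kernel $Q$ from $Y'$ to $Y$ has all entries at least $a$. So $Q=aW(\cdot\mid x)+(1-a)Q'$, where $Q'$ is a kernel that also maps $W'(\cdot\mid x)$ to $W(\cdot\mid x)$. Normalize $\varphi\ge0$ so that $\mathrm E[\varphi(Y)]=1$. Then $f=Q\varphi=a+(1-a)Q'\varphi$ is at least $a$ and has mean one.

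Consider the convex functions
$$\Phi_0(z)=z-1-\log z,\qquad\Phi_p(z)=z-1-(z^p-1)/p .$$
Both vanish, together with their derivatives, at $z=1$. By the choice of $p$, $\Phi_p''\ge(1-a)\Phi_0''$ on $[a,\infty)$. Together with Jensen's inequality, this gives
$$(1-a)\mathrm E[\Phi_0(f)]\le\mathrm E[\Phi_p(f)]\le(1-a)\mathrm E[\Phi_p(\varphi)] .$$
Therefore
$$-\mathrm E\log f\le\frac{1-\mathrm E[\varphi^p]}p\le-\frac1p\log\mathrm E[\varphi^p].$$

For general $N$, condition on the input block and apply this inequality to the first coordinate. Since $\|\cdot\|_p$ is concave on nonnegative functions, moving the remaining kernels outside the resulting norm can only decrease it. Induction on the remaining coordinates gives $\mathrm E\log Q^{\otimes N}\varphi\ge\log\|\varphi\|_p$. As in the Gaussian case, (2) follows with $\Lambda=1/p$. ∎
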